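# On the Limits of Learning Monotone DNF under Almost Uniform Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Servedio showed that monotone $2^{O(\sqrt{\log n})}$-term DNF can be learned to constant error in polynomial time from uniform random examples. We determine how far this result extends, for statistical query algorithms, to an unknown distribution which gives each point probability $(1\pm\eta)2^{-n}$, where $\eta\le 1/2$. For $t$ in Servedio's range and small constant error, monotone $t$-term DNF can be learned from statistical queries in polynomial time if and only if $\eta\le(\log t)^{O(1)}/\sqrt t$. Beyond this point we find the exponent of $n$ up to a constant factor. At $\eta=t^{-1/2+\gamma}$, for any fixed $\gamma>0$, it is $\Theta(\log t)$, as it is for DNF with negations. For each fixed depth $d$ we also show that read-once monotone formulae on $r\le\sqrt n$ variables require statistical query cost $n^{\Omega(\log^{d-1}r)}$ when $\eta=r^{-1/2+\gamma}$. Both the order of this exponent and the constant $1/2$ are optimal. The labels are free of noise throughout.

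## 1 Introduction

A monotone DNF is an OR of ANDs of unnegated Boolean variables. Under the uniform distribution, monotonicity gives a learner a large advantage. The correlation of a variable with the label measures its influence, so the important variables can be found one at a time. Servedio [14] used this fact to learn monotone $2^{O(\sqrt{\log n})}$-term DNF in polynomial time, and he extended the result to constant-bounded product distributions.

It is natural to ask whether the variables have to be exactly independent. We study a very mild relaxation, in which the probability of every point is within a factor $1\pm\eta$ of uniform. This does no harm to the standard algorithms for general DNF and constant-depth circuits. We show that it removes the whole advantage of monotonicity for statistical query algorithms, even when $\eta$ is polynomially small in the size of the target.

### 1.1 Previous Work

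We take the error to be a fixed constant in this discussion. Verbeurgt [16] learned arbitrary $t$-term DNF under the uniform distribution in time $n^{O(\log t)}$, and Blum et al. [2] proved a matching lower bound in Kearns's statistical query (SQ) model [9]. The algorithm of Linial et al. [11], with Tal's analysis [15], learns circuits of depth $d$ and size $M$ in time $n^{O(\log^{d-1}M)}$.

For monotone targets the exponent of $n$ need not grow. Building on Bshouty and Tamon [3], Servedio [14] obtained the result above. He also gave a polynomial time algorithm for small constant-depth circuits which compute monotone functions of few variables. Feldman [5] improved the running time for monotone DNF to $\tilde O(n)\cdot t^{O(\log t)}$, with a better dependence on the error. These are all SQ algorithms.

Under the uniform distribution itself, superpolynomial SQ lower bounds were proved by Feldman, Lee and Servedio [6] for monotone formulae of depth 4 (and of depth 3 at subconstant error), and by Foroughmand-Araabi and Goliaei [7] for monotone DNF. By [14], such bounds cannot hold for very small targets. In the distribution-free model monotone DNF are as hard as general DNF [10], but that reduction uses a distribution supported on an exponentially small part of the cube. In the other direction, randomly perturbing the biases of a product distribution makes all DNF easy to learn [8].

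The closest work to ours is that of Dachman-Soled et al. [4], who kept the distribution uniform and corrupted the labels. They constructed monotone functions which are close in $\ell_1$ distance to bounded functions with no low-degree Fourier coefficients, and deduced SQ lower bounds for agnostic learning. For the read-once DNF Tribes on $m$ variables they reached degree $\Omega(\log m/\log\log m)$. We borrow their use of hypercontractivity, duality and composition. Our setting needs more than their constructions provide. The perturbation must be small at every point, and it must not give away the relevant variables through the unlabeled examples. The behavior of Boolean functions under $k$-wise independent distributions, with no requirement of closeness to uniform, was studied in [1].

### 1.2 Our Results

Call a distribution $\mathcal D$ on $\{0,1\}^n$ *$\eta$-uniform* if $|2^n\mathcal D(x)-1|\le\eta$ for every $x$. We always assume $\eta\le 1/2$. For $t\ge4$ put
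$$w=\lfloor\log t\rfloor,\qquad B(k)=(ew/k)^k,\qquad K(t,\eta)=\min\{k\in\mathbb Z_{\ge1}: B(k)\ge\eta^2t\}.$$
The function $B$ is increasing on $(0,w]$, and $K\le w$. Some typical values follow.

| $\eta$ | $K(t,\eta)$ |
|---|---|
| at most $(\log t)^{O(1)}/\sqrt t$ | $O(1)$ |
| $2^{\sqrt{\log t}}/\sqrt t$ | $\Theta(\sqrt{\log t}/\log\log t)$ |
| at least $t^{-1/2+\gamma}$, for fixed $\gamma>0$ | $\Theta(\log t)$ |

We show that $K$ is the exponent of $n$ in the SQ complexity of learning monotone $t$-term DNF under an unknown $\eta$-uniform distribution. If $t\le\sqrt n$ and $K$ exceeds an absolute constant, then learning to error $1/5$ costs $n^{\Omega(K)}$, even for read-once DNF (Theorem 1). Any constant error can be achieved in time polynomial in $n^K$ and $t^{\log t}$ (Theorem 3). For example, if point probabilities may be off by one percent, the number of terms which polynomial time SQ algorithms can handle falls from $2^{O(\sqrt{\log n})}$ to $O(1)$.

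Servedio's result for circuits has a similar threshold. Consider circuits of fixed depth $d$ and size $r$ which compute monotone functions of $r\le\sqrt n$ variables. His guarantee survives when $\eta=O(r^{-1/2})$ (Theorem 4). When $\eta=r^{-1/2+\gamma}$ and $r$ is large, the SQ cost is $n^{\Theta(\log^{d-1}r)}$ (Theorems 2 and 4). This is the same as for arbitrary circuits of that size and depth.

As in Servedio's treatment of product distributions, the learner is not told the distribution. This is necessary for the lower bounds, since a learner who could evaluate $\mathcal D$ could obtain uniform examples by rejection sampling.

The lower bounds come from formulae for which a slight reweighting of the cube makes both the positive and the negative examples exactly $k$-wise uniform. Reweighting each gate separately would multiply the distortions of all the gates. We instead find a family of weights on which rejection by an OR gate acts as a shift of one parameter. Inverting the shift handles the negative examples, and a telescoping sum handles the positive ones.

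The matching algorithm for DNF selects variables using correlations of order $O(K)$. Its analysis uses the nonnegativity of the derivatives of a monotone function to rule out cancellation among terms.

Section 2 gives definitions and known facts. Section 3 contains the construction, Section 4 the lower bounds, and Section 5 the algorithms.

## 2 Preliminaries

Boolean functions take values in $\{0,1\}$, and $\log$ has base 2. Circuits have AND and OR gates of unbounded fanin, with negations only at the inputs. The size of a circuit is its number of gates. Probabilities, expectations and norms refer to the uniform distribution unless we say otherwise. We describe a distribution $\mathcal D$ by its density $P(x)=2^n\mathcal D(x)$.

We use Hoeffding's bounds. If $Y$ is a sum of $t$ independent random variables with values in $[-a,a]$, then
$$\mathbf E\,e^{u(Y-\mathbf EY)}\le e^{u^2ta^2/2},\qquad \Pr[|Y-\mathbf EY|>y]\le2e^{-y^2/(2ta^2)}.\tag{1}$$

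### 2.1 The Learning Model

A statistical query is a function $q:\{0,1\}^n\times\{0,1\}\to[-1,1]$. With tolerance $\tau$, the oracle may answer with any number within $\tau$ of $\mathbf E_{\mathcal D}[q(x,f(x))]$. An algorithm which makes at most $Q$ queries of tolerance $\tau$ has *cost* $Q/\tau^2$. We count the cost as part of its running time. Such an algorithm can be simulated from random examples, with confidence $1-\delta$, in time polynomial in its running time and $\log(1/\delta)$.

An algorithm *learns a class to error $\epsilon$ under $\eta$-uniform distributions* if, for every target $f$ in the class, every $\eta$-uniform $\mathcal D$ and every valid oracle, with probability at least $1/2$ it outputs $h$ with $\Pr_{\mathcal D}[h\ne f]\le\epsilon$. The algorithm knows $\eta$ and the class. The hypothesis may be any Boolean function.

### 2.2 The Discrete Fourier Transform

Let $\chi_A(x)=\prod_{i\in A}(2x_i-1)$ and $\hat u(A)=\mathbf E[u\chi_A]$. We write
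$$u\equiv_kv\quad\text{if}\quad\hat u(A)=\hat v(A)\text{ for all }|A|<k.$$
The Fourier coefficients of a product of functions on disjoint blocks of variables are products of coefficients of the factors. This has two consequences for such products.

- If $u_i\equiv_kv_i$ for each $i$, then $\prod u_i\equiv_k\prod v_i$.
- If at least $j$ of the factors satisfy $u_i\equiv_k0$, then $\prod u_i\equiv_{jk}0$.

For monotone $f$, the derivative $\partial_if=f|_{x_i=1}-f|_{x_i=0}$ takes values in $\{0,1\}$. For $i\notin A$ we have $\mathbf E[\partial_if\cdot\chi_A]=2\hat f(A\cup\{i\})$. Write $\hat f(i)$ for $\hat f(\{i\})$. Parseval's identity gives $\sum_{A\ni i}\hat f(A)^2=\hat f(i)/2$, so for every $J\subseteq[n]$
$$\sum_A|A\setminus J|\,\hat f(A)^2=\frac12\sum_{i\notin J}\hat f(i).\tag{2}$$

We need three published results. Only the first is used in the lower bounds.

**Lemma 1 (Bonami; see [13], Chapter 9).** *If $p$ has degree at most $k$, then $\|p\|_4^2\le3^k\|p\|_2^2$.*

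**Lemma 2 (Tal [15]).** *For each $d$ there is a constant $C_d$ such that every $f$ computed by a circuit of depth $d$ and size $M\ge2$ satisfies, for all $k$,*
$$\sum_{|A|\ge k}\hat f(A)^2\le2\cdot2^{-k/(C_d\log^{d-1}M)}.$$

**Lemma 3 (Lovett, Wu and Zhang [12]).** *Every DNF with terms of length at most $\ell$ has a subset of at most $(2+\frac1\ell\log\frac1\epsilon)^{O(\ell)}$ terms whose OR differs from it with probability at most $\epsilon$.*

## 3 Concealing Relevant Variables

Let $f$ be a Boolean function, let $\mu_b=\Pr[f=b]$, and let $k\ge1$ be an integer. We say that $f$ is *$(k,\eta)$-concealable* if $\mu_0,\mu_1\ge1/4$ and there is a function $P$ with $|P-1|\le\eta$ everywhere such that
$$P\cdot\mathbf 1_{f=b}\equiv_k\mu_b\qquad\text{for }b=0,1.$$
Such a $P$ is the density of an $\eta$-uniform distribution. Under this distribution any $k-1$ variables are uniform and independent of the label.

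A single variable is $(1,0)$-concealable. If $f$ is $(k,\eta)$-concealable then so is its dual $1-f(\bar x)$, where $\bar x$ is the complement of $x$, by the density $P(\bar x)$. We show that a suitable OR of ANDs of copies of a concealable function is concealable to a higher order.

### 3.1 A Correction Lemma

The first lemma turns a sufficiently accurate approximate solution into an exact one without enlarging its support.

**Lemma 4.** *Let $S$ be a subset of the cube. Suppose that $0\le R\le4\cdot\mathbf 1_S$ and $R\equiv_{2k}1+\xi$, where $\|\xi\|_2\le3^{-k}/2$. Then there is a function $u$ supported on $S$ such that $|u|\le23\cdot3^k\|\xi\|_2$ and $R-u\equiv_k1$.*

*Proof.* Let $p$ have degree less than $k$. Then $p^2$ has degree less than $2k$, so by Lemma 1
$$4\,\mathbf E[\mathbf 1_Sp^2]\ge\mathbf E[Rp^2]=\|p\|_2^2+\mathbf E[\xi p^2]\ge(1-3^k\|\xi\|_2)\|p\|_2^2\ge\tfrac12\|p\|_2^2.$$
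Hölder's inequality gives $\mathbf E[\mathbf 1_Sp^2]\le\mathbf E[\mathbf 1_S|p|]^{2/3}\,\mathbf E[p^4]^{1/3}$. Using Lemma 1 again, we obtain
$$\|p\|_2\le8^{3/2}\,3^k\,\mathbf E[\mathbf 1_S|p|].$$
Hence $p|_S\mapsto\mathbf E[\xi p]$ is a well-defined linear functional on a subspace of $L^1(S)$, and its norm is at most $23\cdot3^k\|\xi\|_2$. By the Hahn–Banach theorem it has the form $p\mapsto\mathbf E[up]$ for some $u$ supported on $S$ and bounded by this norm. Thus $u\equiv_k\xi$. ∎

### 3.2 AND Gates

An AND of concealable functions equals 1 on a small set. We next find a function which is small everywhere and has the same low-degree Fourier coefficients.

**Lemma 5.** *Let $1\le j\le w$ be integers, and let $h$ be $(k,\frac1{4w})$-concealable. Let $g$ be the AND of $w$ copies of $h$ on disjoint variables, and put $\rho=\mathbf E g$. There is a function $\Lambda$ such that $\Lambda\equiv_{jk}g$, $\Lambda$ is constant on $\{g=1\}$, and*
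$$|\Lambda|\le e\,(4ew/j)^j\rho.$$

*Proof.* Let $P$ conceal $h$ and let $p=\mathbf Eh$, so that $\rho=p^w$. Define
$$a=p+(1-h)(P-1),\qquad\Delta=h-a.$$
Since $(1-h)P\equiv_k1-p$, we have $a\equiv_kh$ and hence $\Delta\equiv_k0$. Where $h=1$ we have $a=p$ and $\Delta=1-p$. Everywhere $|a|\le p'$ and $|\Delta|\le1$, where $p'=p+\frac1{4w}$.

Let $a_i$ and $\Delta_i$ be the copies of these functions on the $i$-th block. Expand $g=\prod_i(a_i+\Delta_i)$ and keep the terms with fewer than $j$ factors $\Delta_i$:
$$\Lambda=\sum_{U\subseteq[w],\ |U|<j}\ \prod_{i\in U}\Delta_i\prod_{i\notin U}a_i.$$
Each discarded term is $\equiv_{jk}0$, and each term is constant on $\{g=1\}$. Since $1/4\le p'\le p(1+1/w)$,
$$|\Lambda|\le\sum_{i<j}\binom wi(p')^{w-i}\le(p')^w\,4^j(ew/j)^j\le e\,(4ew/j)^j\rho.\qquad∎$$

### 3.3 OR Gates

The following lemma is the main step.

**Lemma 6.** *There is an absolute constant $C$ for which the following holds. Let $g$ be a Boolean function with mean $\rho>0$, and let $k\ge1$. Suppose that $\Lambda\equiv_{2k}g$, that $\Lambda$ is constant on $\{g=1\}$, and that $|\Lambda|\le\kappa\rho$. Put*
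$$\eta=C\kappa\,(k+\log(1/\rho))\sqrt\rho.$$
*If $\eta\le1/2$, then the OR of $\lfloor1/\rho\rfloor$ copies of $g$ on disjoint variables is $(k,\eta)$-concealable.*

*Proof.* Let $t=\lfloor1/\rho\rfloor$, let $f$ be the OR, and let $x^1,\dots,x^t$ be its blocks of variables. Put
$$L=\lceil2k+2\ln(1/\rho)\rceil,\qquad\zeta=\kappa L\sqrt\rho.$$
Then $\zeta\le3\eta/C$, so we may assume that $\zeta$ is smaller than any given absolute constant. Since $\mathbf E\Lambda=\rho$, we have $\kappa\ge1$. In particular $\rho$, $L\kappa\rho$ and $L^2\kappa\rho$ are all at most $\zeta^2$. All implied constants below are absolute.

We have $\mu_0=(1-\rho)^t=e^{-1}+O(\rho)$, so $\mu_0,\mu_1\ge1/3$. It suffices to conceal $f$ with a density of the form $1+O(\zeta)$.

*Step 1: a family of weights.* For real $s$ let
$$Q_s(x)=\prod_{j=1}^t\bigl(1-s\Lambda(x^j)\bigr).$$
Let $\lambda$ be the value of $\Lambda$ on $\{g=1\}$, and put $\sigma(s)=1+(1-\lambda)s$. On a single block,
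$$(1-g)(1-s\Lambda)=1-s\Lambda-(1-s\lambda)g\ \equiv_{2k}\ 1-\sigma(s)\Lambda.$$
Taking the product over the blocks gives
$$(1-f)\,Q_s\equiv_{2k}Q_{\sigma(s)}.\tag{3}$$
Define $s_{-1}=-1/(1-\lambda)$ and $s_{i+1}=\sigma(s_i)$. Then $s_0=0$, and $s_i=\sum_{0\le m<i}(1-\lambda)^m$ for $i\ge0$. Put
$$W_0=Q_{s_{-1}},\qquad W_1=\sum_{i=0}^{L-1}Q_{s_i}.$$
Since $Q_0=1$, equation (3) gives
$$(1-f)W_0\equiv_{2k}1,\qquad fW_1\equiv_{2k}\sum_{i=0}^{L-1}(Q_{s_i}-Q_{s_{i+1}})=1-Q_{s_L}.\tag{4}$$

*Step 2: the weights are almost always nearly constant.* Let $-1\le i\le L$. Since $|\lambda|\le\kappa\rho$ and $L\kappa\rho$ is small, we have
$$|s_i-i|\le2L^2\kappa\rho\le2\zeta^2.$$
It follows that $|s_i|\le2L$ and $|s_i\Lambda|\le1/2$. Let $Y=\sum_j\Lambda(x^j)$, whose mean $t\rho$ lies in $[1-\rho,1]$. Because $t(s_i\kappa\rho)^2\le4\zeta^2$, at every point we have
$$0<Q_{s_i}\le e^{-s_iY},\qquad\ln Q_{s_i}=-s_iY+O(\zeta^2).$$
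The first inequality in (1) now gives
$$\|Q_{s_i}\|_4\le\exp\bigl(-s_it\rho+2t(s_i\kappa\rho)^2\bigr)=O(e^{-i}).\tag{5}$$
Thus $\|W_0\|_4$ and $\|W_1\|_4$ are $O(1)$.

Let $G$ be the event that $|Y-t\rho|\le\zeta$. By (1), it fails with probability at most $2e^{-L^2/2}$. On $G$ we have $Y=1+O(\zeta)$, and so $Q_{s_i}=(1+O(\zeta^2))e^{-iY}$ and $e^{-LY}\le e^{-L/2}\le\rho$. Therefore, on $G$,
$$W_0=e+O(\zeta),\qquad W_1=(1+O(\zeta^2))\,\frac{1-e^{-LY}}{1-e^{-Y}}=\frac1{1-e^{-1}}+O(\zeta).$$
In both cases $W_b=1/\mu_b+O(\zeta)$.

*Step 3: removing the exceptional points.* Let $W_b'$ equal $W_b$ on $G$ and $1/\mu_b$ elsewhere. By the Cauchy–Schwarz inequality,
$$\|W_b'-W_b\|_2\le\|W_b-1/\mu_b\|_4\,(2e^{-L^2/2})^{1/4}=O(e^{-L}).$$
Put $R_b=\mathbf 1_{f=b}W_b'$. Then $0\le R_b\le4\cdot\mathbf 1_{f=b}$. By (4) and (5), $R_b\equiv_{2k}1+\xi_b$ for some $\xi_b$ with $\|\xi_b\|_2=O(e^{-L})$.

Our choice of $L$ gives $3^ke^{-L}\le\rho^2$, so Lemma 4 applies. It yields $u_b$, supported on $\{f=b\}$, with $|u_b|=O(\rho^2)$ and $R_b-u_b\equiv_k1$. The function
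$$P=\mu_0(R_0-u_0)+\mu_1(R_1-u_1)$$
equals $1+O(\zeta)$ at every point and satisfies $P\cdot\mathbf 1_{f=b}\equiv_k\mu_b$. ∎

## 4 Lower Bounds under Almost Uniform Distributions

### 4.1 From Concealment to Statistical Queries

We use a second moment argument in the style of Blum et al. [2].

**Lemma 7.** *Let $f$ be a $(k,\eta)$-concealable function of $m\le n$ variables. Consider the class of all functions obtained by applying $f$ to $m$ distinct variables out of $n$. Every SQ algorithm which learns this class to error $1/5$ under $\eta$-uniform distributions has cost at least $\frac16(n/m)^k-400$.*

*Proof.* Choose a uniformly random injection $\pi:[m]\to[n]$, and call its image $S$. Let $f_\pi$ and $P_\pi$ be $f$ and its concealing density, placed on these variables. Then $P_\pi$ is an $\eta$-uniform density on $\{0,1\}^n$.

For a query $q$ write $q_b=q(\cdot,b)$, and call $\sum_b\mu_b\mathbf E[q_b]$ its *null value*. This is the expectation of $q$ when $x$ is uniform and the label is independent of $x$. The true value minus the null value is
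$$D_\pi(q)=\sum_b\mathbf E\bigl[(P_\pi\mathbf 1_{f_\pi=b}-\mu_b)\,q_b\bigr].$$
The functions $P_\pi\mathbf 1_{f_\pi=b}-\mu_b$ have Fourier coefficients only on sets $A\subseteq S$ with $|A|\ge k$. Their squared norms sum to at most $\mathbf E[P^2]\le3/2$. Hence
$$D_\pi(q)^2\le\frac32\sum_b\ \sum_{A\subseteq S,\ |A|\ge k}\hat q_b(A)^2.$$
A fixed set $A$ lies in $S$ with probability at most $(m/n)^{|A|}$, so $\mathbf E_\pi[D_\pi(q)^2]\le3(m/n)^k$.

Let the oracle return the null value whenever that answer is valid. Fix the random bits of the algorithm, and consider its run when every answer is the null value. This run determines at most $Q$ queries and a hypothesis $h$, none of which depend on $\pi$. The query $\mathbf 1[h(x)\ne b]$ has null value at least $1/4$. So the algorithm can succeed only if one of the $Q$ queries has $|D_\pi|>\tau$, or this last query has $|D_\pi|\ge1/20$. By Markov's inequality this has probability at most $3(m/n)^k(Q/\tau^2+400)$. The success probability is at least $1/2$, and the lemma follows. ∎

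### 4.2 Monotone $t$-term DNF

Let $w$, $B$ and $K=K(t,\eta)$ be as in Section 1.2, and suppose that $K$ exceeds a large absolute constant. Let $f$ be the OR of $2^w\le t$ disjoint terms of length $w$. Put $k=\lfloor(K-1)/100\rfloor$ and $j=2k$.

Apply Lemma 5 with $h$ a single variable. This gives the hypotheses of Lemma 6 with $\rho=2^{-w}\le2/t$ and $\kappa=e\,4^jB(j)$. Since $B(j)\ge e^j$ and $B(j)\ge B(1)=ew$, we have $\kappa\le eB(j)^3$ and $k+w\le B(j)$. The distortion $\eta_0$ given by Lemma 6 therefore satisfies
$$\eta_0^2\,t\le2e^2C^2B(j)^8\le B(j)^9.$$

For $0<c\le1$ and $0<y\le w$ we have $\ln B(cy)\le c\,(1+\ln(1/c))\ln B(y)$. Take $c=1/50$ and $y=K-1$. Since $\frac9{50}(1+\ln50)<1$, the minimality of $K$ gives
$$B(j)^9\le B(K-1)<\eta^2t.$$
So $\eta_0<\eta\le1/2$, and $f$ is $(k,\eta)$-concealable.

If $t\le\sqrt n$, then $f$ has at most $t\log t\le n^{2/3}$ variables. (Here $n$ is large because $K\le w$ is.) Lemma 7 now proves the following.

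**Theorem 1.** *There are absolute constants $c,K_0>0$ for which the following holds. Let $4\le t\le\sqrt n$ and $\eta\le1/2$, and suppose that $K(t,\eta)\ge K_0$. Every SQ algorithm which learns read-once monotone $t$-term DNF to error $1/5$ under $\eta$-uniform distributions has cost at least $n^{cK(t,\eta)}$.*

With $k=2$ and $j=4$, the same two lemmas show that for large $t$ the function $f$ is $(2,O(\log^5t/\sqrt t))$-concealable. At this distortion every single variable can be made exactly independent of the label, so the variable selection step of [14] gets no information. Section 5.3 shows that the exponent of $n$ is nevertheless still bounded there.

### 4.3 Small Constant-Depth Monotone Circuits on Few Variables

**Lemma 8.** *Fix $d\ge2$ and $0<\gamma<1/2$. For all large $r$ there is a read-once monotone formula of depth $d$ on at most $r$ variables, with an OR gate at the top, which is $(k,r^{-1/2+\gamma})$-concealable for some $k=\Theta(\log^{d-1}r)$.*

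*Proof.* We use induction on $d$. Implied constants depend on $d$ and $\gamma$.

If $d=2$, let $h$ be a single variable. Otherwise let $h$ be the dual of the formula given by the lemma for depth $d-1$, with $\lfloor r^\gamma\rfloor$ in place of $r$ and $1/4$ in place of $\gamma$. In either case $h$ has at most $r^\gamma$ variables and is $(k',r^{-\Omega(1)})$-concealable, where $k'=\Theta(\log^{d-2}r)$.

Let $p=\mathbf Eh\in[1/4,3/4]$, and let $w$ be the largest integer for which $\rho=p^w$ is at least $r^{-1+3\gamma/2}$. Then $w=\Theta(\log r)$ and $\rho\le4r^{-1+3\gamma/2}$. For large $r$ the distortion of $h$ is below $1/(4w)$, so Lemma 5 applies. Take $j=2\lfloor\alpha w\rfloor$, where the constant $\alpha>0$ is small enough that $\kappa=e(4ew/j)^j\le r^{\gamma/8}$.

Now apply Lemma 6 with $k=jk'/2=\Theta(\log^{d-1}r)$. The resulting distortion is
$$O\bigl(r^{\gamma/8}\cdot\log^{d-1}r\cdot r^{-1/2+3\gamma/4}\bigr)\le r^{-1/2+\gamma}.$$
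The number of variables is at most $r^{1-3\gamma/2}\cdot w\cdot r^\gamma\le r$. For $d\ge3$ the top gate of $h$ is an AND, which merges with the new AND gates. Hence the formula has depth $d$. ∎

Combining Lemmas 7 and 8, we obtain:

**Theorem 2.** *Fix $d\ge2$ and $0<\gamma<1/2$. Let $r\le\sqrt n$ be sufficiently large, and let $r^{-1/2+\gamma}\le\eta\le1/2$. Every SQ algorithm which learns read-once monotone formulae of depth $d$ on at most $r$ out of $n$ variables, to error $1/5$ under $\eta$-uniform distributions, has cost $n^{\Omega(\log^{d-1}r)}$.*

These formulae have at most $r$ gates.

## 5 Learning under Almost Uniform Distributions

Throughout this section the error $\epsilon>0$ is fixed. Implied constants in running times may depend on $\epsilon$ and on the depth.

### 5.1 Identifying Relevant Variables

The procedure `FindSets`$(s,\tau)$ estimates $\mathbf E_{\mathcal D}[f\chi_A]$ to within $\tau$ for every $A$ with $1\le|A|\le s$. It returns the union $J$ of those sets whose estimates exceed $2\tau$ in absolute value. The case $s=1$ is essentially the procedure used in [3, 14].

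**Lemma 9.** *If $\mathcal D$ is $\eta$-uniform, then $|J|\le2s/\tau^2$. Moreover, let $\mathcal A$ be any family of sets of size at most $s$, none of which is contained in $J$. Then*
$$\Bigl(\sum_{A\in\mathcal A}\hat f(A)^2\Bigr)^{1/2}\le\eta+3\tau\sqrt{|\mathcal A|}.$$

*Proof.* The quantities being estimated are the Fourier coefficients of $fP$, whose squares sum to at most $3/2$. Every selected coefficient exceeds $\tau$ in absolute value, which gives the bound on $|J|$. Every $A\in\mathcal A$ has $|\widehat{fP}(A)|\le3\tau$. The second claim now follows from $\|f-fP\|_2\le\eta$, Parseval's identity and the triangle inequality. ∎

### 5.2 The Learning Algorithm

After computing $J$, the algorithm chooses a family $\mathcal F$ of sets and performs least squares regression on the corresponding characters.

**Lemma 10.** *Suppose that $\sum_{A\notin\mathcal F}\hat f(A)^2\le\epsilon/16$. Given $\mathcal F$, an SQ algorithm can learn $f$ to error $\epsilon$ under any $\frac12$-uniform distribution in time $\mathrm{poly}(n,|\mathcal F|)$.*

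*Proof.* The best linear combination $g$ of the characters in $\mathcal F$ has $\mathbf E_{\mathcal D}(f-g)^2\le3\epsilon/32$. Its coefficient vector solves $Hz=v$, where $H_{AA'}=\mathbf E_{\mathcal D}[\chi_A\chi_{A'}]$ and $v_A=\mathbf E_{\mathcal D}[f\chi_A]$.

The eigenvalues of $H$ lie in $[1/2,3/2]$, and $\|v\|_2\le3/2$. So estimating all entries to within a small constant times $\sqrt\epsilon/|\mathcal F|$ and solving the system gives $g'$ with $\mathbf E_{\mathcal D}(f-g')^2\le\epsilon/4$. The hypothesis $\mathbf 1[g'\ge1/2]$ has error at most $\epsilon$. ∎

By Lemma 2, taking $\mathcal F$ to consist of all sets of size $O(\log^{d-1}M)$ learns every circuit of depth $d$ and size $M$ in time $n^{O(\log^{d-1}M)}$. We call this the *basic algorithm*. It does not use monotonicity.

### 5.3 Learning Monotone $t$-term DNF

**Lemma 11.** *There is an absolute constant $\beta>0$ for which the following holds. Let $f$ be a monotone $t$-term DNF, let $\mathcal D$ be $\eta$-uniform, and suppose that $K=K(t,\eta)\le\beta w$. Then the set $J$ returned by `FindSets`$(16K+1,\,t^{-2})$ satisfies*
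$$\sum_{i\notin J}\hat f(i)=O(w^{-1/2}).$$

*Proof.* Put $k=8K$, $s=2k+1$ and $\tau=t^{-2}$. Let $\ell=\lfloor\alpha w\rfloor$, where $\alpha$ is a small absolute constant fixed below. We choose $\beta$ after $\alpha$, and small enough that
$$B(K)\le\sqrt t\qquad\text{and}\qquad\frac{\ell}{3k}\ge\Bigl(\frac{ew}{K}\Bigr)^{1/2}.\tag{6}$$
Since $\eta^2t\le B(K)$, the first inequality gives $\eta\le t^{-1/4}$.

Say that $x$ is *critical for $i$* if $f(x)=1$ and setting $x_i$ to 0 changes $f$ to 0. This event has probability $\hat f(i)$. When it occurs, $i$ belongs to every term which $x$ satisfies. Call a term *short* if its length is at most $\ell$, *long* if its length exceeds $2w+2$, and *medium* otherwise. We bound the expected number of $i\notin J$ for which $x$ is critical, according to the kind of term that $x$ satisfies.

*Long terms.* These contribute at most $\sum_{T\text{ long}}|T|\,2^{-|T|}=O(w/t)$.

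*Short terms.* Let $f_1$ be the OR of the short terms. By Lemma 3, some $2^{O(\ell)}$ of these terms have an OR $f_2$ with $\Pr[f_1\ne f_2]\le2^{-\ell}$. Fix $\alpha$ so that the set $J_0$ of variables in $f_2$ has size at most $t^{1/8}$.

By Lemma 9, each $i\notin J$ has $\hat f(i)\le\eta+3\tau$. So the variables of $J_0\setminus J$ contribute $O(t^{-1/8})$ in total. If $x$ satisfies a short term and is critical for some $i\notin J_0$, then $f_1(x)=1$ and $f_2(x)=0$. Such an $x$ is critical for at most $\ell$ variables. Hence the variables outside $J_0$ contribute at most $\ell2^{-\ell}$.

*Medium terms.* Let $\mathcal A$ be the family of sets of size at most $s$ which are contained in a medium term but not in $J$. Then $|\mathcal A|\le t\,2^{2w+2}\le4t^3$. For $i\notin J$ put
$$V_i=\Bigl(\sum_{A\in\mathcal A,\ A\ni i}\hat f(A)^2\Bigr)^{1/2}.$$
Lemma 9 gives
$$\sum_{i\notin J}V_i^2\le s\,(\eta+6t^{-1/2})^2\le49\,sB(K)/t.\tag{7}$$

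Fix $i\notin J$ and a medium term $T$ containing $i$. Let $b_{i,T}$ be the probability that $x$ satisfies $T$ and is critical for $i$. Define
$$p=\sum_{A\subseteq T\setminus\{i\},\ |A|=k}\chi_A,\qquad N=\binom{|T|-1}{k}.$$
Then $\|p\|_2^2=N$, and $p=N$ whenever all variables of $T\setminus\{i\}$ equal 1. The function $\partial_if\cdot p^2$ is nonnegative everywhere, so
$$\mathbf E[\partial_if\cdot p^2]\ge2\,b_{i,T}N^2.$$
On the other hand, $p^2$ has Fourier coefficients only on subsets of $T\setminus\{i\}$ of size at most $2k$. By the Cauchy–Schwarz inequality and Lemma 1,
$$\mathbf E[\partial_if\cdot p^2]\le2V_i\|p^2\|_2\le2V_i\,3^kN.$$
By (6) we have $N/3^k\ge(\ell/3k)^k\ge B(K)^4$. Therefore $b_{i,T}\le V_i/B(K)^4$.

Let $m_i$ be the number of medium terms containing $i$. Let $b_i$ be the probability that $x$ satisfies some medium term and is critical for $i$. If $m_i=0$ then $b_i=0$. Otherwise $\{i\}\in\mathcal A$, and so $b_i\le\hat f(i)\le V_i$. Together with a union bound over $T$, this gives
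$$b_i\le V_i\min\{1,\ m_i/B(K)^4\}\le V_i\sqrt{m_i}\,/B(K)^2.$$
We have $\sum_im_i\le(2w+2)t$ and $s=O(w)$. By the Cauchy–Schwarz inequality and (7),
$$\Bigl(\sum_{i\notin J}b_i\Bigr)^2\le\frac{49\,s\,(2w+2)}{B(K)^3}=O(1/w),$$
where the last step uses $B(K)\ge ew$. Adding the three contributions proves the lemma. ∎

Suppose that $K\le\beta w$ and that $t$ is sufficiently large in terms of $\epsilon$. By Lemma 11 and equation (2), the Fourier weight of $f$ on sets not contained in $J$ is at most $\epsilon/32$. By Lemma 2 we may then take $\mathcal F$ in Lemma 10 to consist of the subsets of $J$ of size $O(\log t)$. Since $|J|=t^{O(1)}$, this family has $t^{O(\log t)}$ members.

In the remaining cases $\log t=O(K)$, so the basic algorithm runs in time $n^{O(K)}$. We have proved:

**Theorem 3.** *Fix $\epsilon>0$. For all $t\ge4$ and $\eta\le1/2$, an SQ algorithm learns monotone $t$-term DNF to error $\epsilon$ under $\eta$-uniform distributions in time polynomial in $n^{K(t,\eta)}$ and $t^{\log t}$.*

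The quantity $K$ is bounded exactly when $\eta^2t\le(\log t)^{O(1)}$. Theorems 1 and 3 thus give the following.

**Corollary 1.** *Fix $0<\epsilon\le1/5$, and let $4\le t(n)\le2^{O(\sqrt{\log n})}$ and $\eta(n)\le1/2$. Monotone $t$-term DNF can be learned to error $\epsilon$ under $\eta$-uniform distributions by a polynomial time SQ algorithm if and only if $\eta\le(\log t)^{O(1)}/\sqrt t$. Whenever $K(t,\eta)\ge K_0$ and $n$ is large, the optimal SQ cost is $n^{\Theta(K(t,\eta))}$.*

### 5.4 Learning Small Constant-Depth Monotone Circuits on Few Variables

Let $f$ be a monotone function of $r$ variables which is computed by a circuit of depth $d$ and size $M$. The circuit may contain negations. Run `FindSets`$(1,1/r)$, so that $|J|\le2r^2$. Apply Lemma 9 to the relevant variables outside $J$. By the Cauchy–Schwarz inequality,
$$\sum_{i\notin J}\hat f(i)\le\eta\sqrt r+3.$$
By (2), all but $\epsilon/32$ of the Fourier weight of $f$ lies on sets with $O(1+\eta\sqrt r)$ elements outside $J$. Let $\mathcal F$ consist of those sets of this kind which have size $O(\log^{d-1}M)$. Lemmas 2 and 10, together with the basic algorithm, give:

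**Theorem 4.** *Fix $d\ge2$ and $\epsilon>0$, and let $r,M\ge2$ and $\eta\le1/2$. Circuits of depth $d$ and size $M$ which compute monotone functions of $r$ out of $n$ variables can be learned to error $\epsilon$ under $\eta$-uniform distributions by an SQ algorithm running in time*
$$\min\Bigl\{n^{O(1+\eta\sqrt r)}\,r^{O(\log^{d-1}M)},\ \ n^{O(\log^{d-1}M)}\Bigr\}.$$

Comparing this with Theorem 2 locates the threshold.

**Corollary 2.** *Fix $d\ge2$, $0<\epsilon\le1/5$ and $0<\gamma<1/2$. Let $r=r(n)$ tend to infinity with $r\le2^{O((\log n)^{1/d})}$. Consider learning, to error $\epsilon$ under $\eta$-uniform distributions, the circuits of depth $d$ and size $r$ which compute monotone functions of $r$ variables. If $\eta=O(r^{-1/2})$, this can be done in polynomial time. If $r^{-1/2+\gamma}\le\eta\le1/2$, the optimal SQ cost is $n^{\Theta(\log^{d-1}r)}$.*

The exponent $1/d$ here, in place of the $1/(d+1)$ in [14], is due to Tal's bound.

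## 6 Open Questions

Our lower bounds are unconditional, but they apply only to statistical query algorithms. It would be interesting to extend them to all efficient learners under a standard assumption. One route would be a reduction from learning arbitrary $\omega(1)$-term DNF under the uniform distribution, a problem posed in [14].

For DNF we have found the order of the exponent of $n$ at every $\eta\le1/2$. For $d\ge3$ we know it when $\eta=O(r^{-1/2})$ and when $\eta\ge r^{-1/2+\gamma}$, and we do not know how it grows between these values.
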